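\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pA}{\underline{p_A}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cen}{cen}

\title{Majority Centers: Optimal Joint Certificates for Multivariate Regression Through Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majority voting gives tight randomized smoothing certificates for classifiers, and the median does the same for a single continuous output. For several outputs measured jointly, center smoothing keeps the full input radius but doubles the output tolerance. We determine the best possible factor for Euclidean outputs: it is $2/\sqrt3\approx1.155$ in every dimension above one. We prove that every probability distribution on a Euclidean space has a point lying in the $2/\sqrt3$-enlargement of every ball of mass greater than one half. This also proves the conjecture that the optimal plurality constant of spatial voting is $\sqrt3/2$ in all dimensions above one, which was known in the plane. Smoothing with this point certifies any black-box regressor, with no bound or moment condition on its outputs, and with a number of evaluations independent of both dimensions. No other way of building a regressor from the base model can improve the input radius or the output factor of this certificate. For any fixed accuracy, the point can be approximated in polynomial time.
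\end{abstract}

\section{Introduction}

Empirical defenses against adversarial examples are regularly overtaken by stronger attacks, which has made provable guarantees attractive. Randomized Smoothing (RS) supplies such guarantees for models of any size \cite{lecuyer,cohen}. For classifiers it rests on a simple principle. If noisy copies of an input receive the correct label with probability $p_A>1/2$, then that label keeps a majority under every perturbation shorter than $\sigma\Phi^{-1}(p_A)$, and a vote recovers it.

In regression, the first half of this principle survives: valid outputs keep their majority. The difficulty is to recover a valid output without knowing the ground truth. RS-Reg \cite{rsreg} uses the average, which a small minority of outputs can move arbitrarily far, so its usable certificates for the smoothed model require bounded outputs. Its authors ask for smoothing functions suited to continuous outputs, for guarantees on unbounded outputs, and for a joint analysis of several outputs. Center smoothing \cite{kumar} handles these requirements at the price of doubling the output tolerance. This leaves a basic question: \emph{what is the best multivariate replacement for the majority vote, and how much must it lose?}

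We answer this question for Euclidean outputs. Our contributions are as follows:
\begin{itemize}
\item We prove that every distribution on $\R^t$ has a point lying in the $2/\sqrt3$-enlargement of every majority ball. The constant is optimal for all $t\geq2$.
\item We deduce that the plurality constant of $\R^t$ equals $\sqrt3/2$ for all $t\geq2$. Aronov et al.\ \cite{aronov} proved this for $t=2$. Filtser and Filtser \cite{filtser} proved the lower bound $0.557$ in all dimensions and conjectured the value $\sqrt3/2$.
\item We obtain a joint certificate for arbitrary regressors at the full classification radius, and show that it is optimal among all constructions, whether or not they use smoothing.
\item We give a finite-sample certificate and an approximation algorithm. We also show that the factor $2$ cannot be improved for general output norms.
\end{itemize}
The argument proceeds in three stages. (\textbf{i}) We reduce certification to a question about one probability distribution and solve that question. (\textbf{ii}) We smooth with the resulting point and prove matching upper and lower bounds. (\textbf{iii}) We pass to finitely many samples and to computation. The longer proofs are in the appendices.

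\section{Preliminaries}

\textbf{Notation.} The base regressor $f_\theta:\R^d\to\R^t$ is any measurable, possibly randomized, function. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm, and $B(y,r)$ is the closed ball with center $y$ and radius $r\geq0$. We write $[k]=\{1,\dots,k\}$, $\conv$ for the convex hull, $\Phi$ for the standard Gaussian CDF, and $I_q(a,b)$ for the regularized incomplete beta function. Throughout,
\[
\kappa=2/\sqrt3,\qquad e\sim\mathcal N(0,\sigma^2 I).
\]

\textbf{Randomized Smoothing.} We use one known consequence of the Neyman--Pearson lemma \cite{cohen}; see also \cite[Appendix A]{rsreg}. If $E\subseteq\R^t$ is measurable and $\Prob\{f_\theta(x+e)\in E\}\geq p\in(0,1)$, then for every $\delta\in\R^d$,
\begin{equation}\label{np}
\Prob\{f_\theta(x+\delta+e)\in E\}\geq\Phi\big(\Phi^{-1}(p)-\|\delta\|/\sigma\big).
\end{equation}

\textbf{Threat Model.} The attacker knows the base model and the smoothing procedure, and replaces $x$ by $x+\delta$ with $\|\delta\|<\epsilon_x$. Smoothing noise is drawn afterwards. The defender sees only $x+\delta$, and knows neither the clean input nor the target $y$.

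\section{Joint Robustness Certification for Regression}

We use the probabilistic certificate of \cite{rsreg}, with all outputs placed in one group.

\medskip\noindent\textbf{Definition 1:} (Joint Certificate). \textit{A possibly randomized regressor $g$ is jointly robust at $(x,y)$, with radii $(\epsilon_x,\epsilon_y)$ and probability $P$, if $\Prob\{\|g(x+\delta)-y\|\leq\epsilon_y\}\geq P$ whenever $\|\delta\|<\epsilon_x$.}

\medskip
Under attack, (\ref{np}) tells us that some unknown ball $B(y,\epsilon_y)$ still holds a majority of the noisy outputs. The prediction should therefore be close to all such balls at once.

\medskip\noindent\textbf{Definition 2:} (Majority Center). \textit{Let $\mu$ be a Borel probability measure on $\R^t$. A majority ball is a ball with $\mu(B(y,r))>1/2$. A point $z$ is a $D$-center of $\mu$ if $\|z-y\|\leq Dr$ for every majority ball $B(y,r)$.}

\medskip\noindent\textbf{Remark 1:} On the line, a median is a $1$-center. In higher dimensions, any two majority balls intersect, and the factor $2$ of center smoothing follows from this fact alone. Pairwise intersection cannot give a dimension-free factor below $\sqrt2$, as one sees from unit balls around the vertices of a high-dimensional regular simplex of side $2$.

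\subsection{Existence of Optimal Majority Centers}

The following is our main result. It is proved in Appendix \ref{app:main}.

\medskip\noindent\textbf{Theorem 1:} (Majority Center Theorem). \textit{Every Borel probability measure on $\R^t$ has a $2/\sqrt3$-center. For every $t\geq2$, there is a measure on three points of $\R^t$ that has no $D$-center with $D<2/\sqrt3$.}

\medskip
Thus the planar example is the worst one in every dimension. The theorem rests on the following statement about directions.

\medskip\noindent\textbf{Lemma 1:} (Hemisphere Lemma). \textit{Let $u_1,\dots,u_k$ be unit vectors in a finite-dimensional Euclidean space, and let $v$ be a random unit vector such that}
\[
\Prob\{\ip{u_i}{v}>1/2\}>1/2\qquad\forall i\in[k].
\]
\textit{Then $0\notin\conv\{u_1,\dots,u_k\}$.}

\medskip
\textbf{Idea of the proof.} The majority condition consists of $k$ linear inequalities, so $v$ may be assumed to take at most $k$ values. We move the vectors of a smallest counterexample to an extremal position. The Lagrange multipliers there form a nonnegative matrix with $k$ rows and at most $k$ columns. After normalization, this matrix turns out to be square, with one singular value equal to $1$ and all the others equal to a number $c>1/2$. Counting non-backtracking walks of length three in it gives $c\leq1/2$.

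\textbf{Consequence for spatial voting.} Given a finite multiset of voters in $\R^t$, a point $z$ is a \emph{$\beta$-plurality point} if, for every competitor $z'$, at least half of the voters $o$ satisfy $\beta\|o-z\|\leq\|o-z'\|$ \cite{aronov,filtser}. For $0<\beta<1$ and $z'=z+(1-\beta^2)(y-z)$, expanding the squares gives the Apollonius identity
\begin{equation}\label{apollonius}
\|o-z'\|^2-\beta^2\|o-z\|^2=(1-\beta^2)\big(\|o-y\|^2-\beta^2\|y-z\|^2\big).
\end{equation}
Hence $z'$ violates the plurality condition exactly when some majority ball around $y$ has radius less than $\beta\|y-z\|$. The $\beta$-plurality points are therefore exactly the $1/\beta$-centers of the voter distribution, and Theorem 1 gives the following.

\medskip\noindent\textbf{Corollary 1:} (Euclidean Plurality Conjecture). \textit{Every finite multiset in $\R^t$ has a $\sqrt3/2$-plurality point. For $t\geq2$, no larger constant has this property.}

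\subsection{General Output Norms}

For other norms, a factor below $2$ generally requires a larger majority. The next result is proved in Appendix \ref{app:norms}. Its bound $2$ is the argument of \cite{kumar}.

\medskip\noindent\textbf{Proposition 1:} (Centers in Arbitrary Norms). \textit{Let $\mu$ be a Borel probability measure on a finite-dimensional normed space, and let $1/2<q\leq1$. There is a point $z$ such that}
\[
\|z-y\|\leq\min\Big\{2,\frac{q}{2q-1}\Big\}\,r\qquad\textit{whenever }\mu(B(y,r))\geq q .
\]
\textit{Over all normed spaces, this factor is optimal when $q=1-1/k$ for an integer $k\geq4$, and the optimal factor tends to $2$ as $q\downarrow1/2$.}

\section{Randomized Smoothing with Majority Centers}

By Theorem 1, the $\kappa$-centers of $\mu$ form a nonempty compact convex set. Let $\cen(\mu)$ be its point of smallest norm; any other measurable choice would serve equally well. Let $\mu_x$ be the law of $f_\theta(x+e)$, and let $\mu_{x,n}$ be the empirical law of $n$ independent draws from it. Define
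\[
g(x)=\cen(\mu_x),\qquad g_n(x)=\cen(\mu_{x,n}).
\]
Neither function depends on a target or a tolerance.

\subsection{Certifying Majority Centers: Population Case}

\noindent\textbf{Theorem 2:} (Joint Certification of $g$ Against $\ell_2$ Attack). \textit{Suppose that, for some $\pA\in(1/2,1)$,}
\begin{equation}\label{premise}
\Prob\{\|f_\theta(x+e)-y\|\leq\epsilon_y\}\geq\pA .
\end{equation}
\textit{Then}
\begin{equation}\label{cert}
\|g(x+\delta)-y\|\leq\frac{2}{\sqrt3}\,\epsilon_y\qquad\textit{for all }\|\delta\|<\sigma\Phi^{-1}(\pA).
\end{equation}

\begin{proof}
By (\ref{np}), $B(y,\epsilon_y)$ is a majority ball of $\mu_{x+\delta}$, and $g(x+\delta)$ is a $\kappa$-center of this measure.
\end{proof}

\textbf{Unbounded outputs.} Invalid outputs may be arbitrarily large, and $\mu_x$ need not have a mean. One regressor satisfies (\ref{cert}) simultaneously for all choices of $x$, $y$, $\epsilon_y$ and $\pA$.

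\textbf{Other threat models.} The proof uses the noise only to keep the probability of an event above $1/2$. Any bound that does this for all events, such as the $\ell_1$ and $\ell_\infty$ bounds of \cite{yang}, gives a joint regression certificate with the same input region and factor $\kappa$.

\textbf{Checking the premise.} Condition (\ref{premise}) concerns a single Bernoulli parameter. Once $y$ and $\epsilon_y$ are fixed, one Clopper--Pearson bound on fresh samples supplies $\pA$, with no union bound over output coordinates.

\subsection{Optimality of the Certificate}

The next result applies to every regressor, including one built with complete knowledge of $f_\theta$ and unlimited computation. It is proved in Appendix \ref{app:lower}.

\medskip\noindent\textbf{Theorem 3:} (Optimality Among All Regressors). \textit{Let $d,t\geq2$, $\sigma>0$ and $\pA\in(1/2,1)$, and put $R=\sigma\Phi^{-1}(\pA)$.}
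\begin{enumerate}
\item[(a)] \textit{There is a three-valued $f_\theta$ with the following property. For every $\tilde g:\R^d\to\R^t$, there are $(x,y,\epsilon_y)$ satisfying (\ref{premise}), with $\epsilon_y>0$, and a perturbation with $\|\delta\|<R$, such that $\|\tilde g(x+\delta)-y\|\geq\kappa\epsilon_y$.}
\item[(b)] \textit{There is a two-valued $f_\theta$ with the following property. For every $\tilde g$ and every $1\leq D<\infty$, there are $(x,y,\epsilon_y)$ satisfying (\ref{premise}), with $\epsilon_y>0$, and a perturbation with $\|\delta\|=R$, such that $\|\tilde g(x+\delta)-y\|>D\epsilon_y$.}
\end{enumerate}

\subsection{Certifying Majority Centers: Finite-Sample Case}

Write $h=\lfloor n/2\rfloor+1$ for the size of a smallest majority.

\medskip\noindent\textbf{Proposition 2:} (Joint Certification of $g_n$ Against $\ell_2$ Attack). \textit{Assume (\ref{premise}), and let $q=\Phi(\Phi^{-1}(\pA)-\|\delta\|/\sigma)$. For every $n\geq1$,}
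\[
\Prob\{\|g_n(x+\delta)-y\|\leq\kappa\epsilon_y\}\geq I_q(h,n-h+1).
\]
\textit{Given $P\in(0,1)$, let $\hat p$ solve $I_{\hat p}(h,n-h+1)=P$. If $\hat p<\pA$, then $g_n$ is jointly robust at $(x,y)$ with radii $(\epsilon_x,\kappa\epsilon_y)$ and probability $P$, where}
\[
\epsilon_x=\sigma\big(\Phi^{-1}(\pA)-\Phi^{-1}(\hat p)\big),
\qquad
\hat p\leq\frac12+\sqrt{\frac{\ln(1/(1-P))}{2n}} .
\]

\begin{proof}
By (\ref{np}), each sample falls in $B(y,\epsilon_y)$ with probability at least $q$. If at least $h$ samples do, this ball is a majority ball of the empirical law. The corresponding binomial tail is $I_q(h,n-h+1)$, which increases with $q$. For $q\geq1/2$, Hoeffding's inequality bounds it below by $1-\exp(-2n(q-1/2)^2)$.
\end{proof}

The number of evaluations is thus the same as for a binary majority vote, whatever $d$ and $t$ are.

\subsection{Computing a Majority Center}

Theorem 1 guarantees that a convex feasibility problem has a solution. This is enough for a projection method to find an approximate one, as shown in Appendix \ref{app:alg}.

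\medskip\noindent\textbf{Proposition 3:} (Approximation Algorithm). \textit{Given $n\geq2$ points in $\R^t$ and $0<\eta\leq1/4$, a $(\sqrt3/2-2\eta)^{-1}$-center of their empirical law can be computed deterministically with $t\,n^{O(1/\eta^2)}$ arithmetic operations, comparisons and square roots.}

\medskip
Proposition 2 holds for this algorithm with $\kappa$ replaced by $(\sqrt3/2-2\eta)^{-1}$. No further evaluations of $f_\theta$ are needed.

\section{Related Works}

\textbf{Certified regression.} RS-Reg \cite{rsreg} certifies averages of bounded outputs one coordinate at a time. Medians \cite{chiang} and trimmed means \cite{alpha} remove the boundedness assumption, but also act on coordinates separately. Recent work studies higher-order certificates for a scalar output \cite{zhang} and clustered smoothing for stochastic predictors \cite{figueiredo}. The closest result to Theorem 2 is center smoothing \cite{kumar}, which returns the center of a smallest ball holding half of the mass and applies to any metric. The reduction from certification to majority balls is due to that work.

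Table \ref{tab} compares the output factors for a Euclidean ball that retains mass $q>1/2$ under attack. It includes the bound for the geometric median from robust statistics \cite[Lemma 2.1]{minsker}. That bound is better than $\kappa$ when $q>2/3$, but it diverges as the attack approaches the full radius. Theorem 1 and its three-point example show that the optimal factor is exactly $\kappa$ throughout $1/2<q\leq2/3$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Smoothing function & Factor at mass $q$ & As $q\downarrow1/2$\\
\midrule
Average (unbounded outputs, $q<1$) & $\infty$ & $\infty$\\
Coordinatewise median & $\sqrt t$ & $\sqrt t$\\
Geometric median & $q/\sqrt{2q-1}$ & $\infty$\\
Center smoothing & $2$ & $2$\\
Majority center (this paper) & $2/\sqrt3$ & $2/\sqrt3$ (optimal)\\
\bottomrule
\end{tabular}
\caption{Guaranteed enlargement of the output tolerance.}\label{tab}
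\end{table}

\textbf{Geometry.} Aronov et al.\ \cite{aronov} introduced $\beta$-plurality points. They proved that the optimal constant is $\sqrt3/2$ in the plane and lies in $[1/\sqrt t,\sqrt3/2]$ in $\R^t$. The planar case of Theorem 1 for finite sets, and the equilateral example, are theirs. The dimension-free bound of \cite{filtser} corresponds to a factor of about $1.8$. Theorem 1 belongs to the family of dimension-free Helly and centerpoint theorems \cite{adiprasito}. Its proof uses the classical optimality conditions of Fritz John, and its rank argument is in the spirit of Fisher's inequality and Ryser's theorem on symmetric designs.

\section{Conclusion}

For Euclidean outputs, joint certified regression attains the full radius of certified classification at the cost of a factor $2/\sqrt3$ in the output tolerance, and this cost is unavoidable. The guarantee needs no assumption on the base model. Two questions remain. Our algorithm is polynomial only for fixed accuracy, and we have not evaluated it experimentally, so a faster method would be valuable. We also do not determine the optimal Euclidean factor for all guaranteed masses above $2/3$.

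\appendix

\section{Proof of the Majority Center Theorem}\label{app:main}

We first prove Lemma 1: unit vectors $u_1,\dots,u_k$ with $\Prob\{\ip{u_i}{v}>1/2\}>1/2$ cannot have $0$ in their convex hull.

\begin{proof}[Proof of Lemma 1]
Suppose the lemma is false, and take a counterexample with $k$ as small as possible.

\medskip\noindent\emph{Step 1: at most $k$ values of $v$ suffice.}
The \emph{pattern} of a unit vector $v'$ is the set $\{i:\ip{u_i}{v'}>1/2\}$. Let $Q\subset\R^k$ be the convex hull of the indicator vectors of all patterns. It contains the vector of probabilities $(\Prob\{\ip{u_i}{v}>1/2\})_{i\in[k]}$. Move this vector in the direction $(1,\dots,1)$ as far as possible within $Q$. The resulting point still has all coordinates above $1/2$. It is not an interior point of $Q$ in $\R^k$, so it lies in a face of dimension at most $k-1$. By Carath\'eodory's theorem, it is a convex combination of at most $k$ indicator vectors of patterns.

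Discarding the empty pattern, we obtain nonempty sets $J_1,\dots,J_m\subseteq[k]$ with $m\leq k$, and weights $\pi_s\geq0$, such that
\begin{equation}\label{cover}
\sum_s\pi_s\leq1,\qquad\sum_{s:\,i\in J_s}\pi_s>\frac12\quad\forall i\in[k].
\end{equation}
We also have unit vectors $v_s$ with $\ip{u_i}{v_s}>1/2$ whenever $i\in J_s$. By (\ref{cover}), any two indices lie in a common $J_s$.

\medskip\noindent\emph{Step 2: an extremal configuration.}
Keep the sets $J_s$ and weights $\pi_s$ fixed. Among all unit vectors $u_1,\dots,u_k,v_1,\dots,v_m$ in the same space with $0\in\conv\{u_i\}$, choose a configuration that maximizes
\[
c=\min\{\ip{u_i}{v_s}:s\in[m],\ i\in J_s\}.
\]
A maximizer exists by compactness, and $c>1/2$. Also $c<1$: otherwise all the $u_i$ would be equal, since any two indices share a set.

The new vectors are again a counterexample, as we see by giving $v_s$ probability $\pi_s$ and placing any remaining probability arbitrarily. By minimality of $k$, no proper subfamily of the $u_i$ has $0$ in its convex hull. By Carath\'eodory's theorem, the $u_i$ are therefore affinely independent. Their span $V$ has dimension $k-1$, and there is a unique probability vector $w$ with
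\[
\sum_iw_iu_i=0 .
\]
All $w_i$ are positive, so $0$ is an interior point of $\conv\{u_i\}$ in $V$.

We may assume that every $v_s$ lies in $V$. Indeed, its projection onto $V$ is nonzero, and normalizing that projection does not decrease any positive inner product $\ip{u_i}{v_s}$.

\medskip\noindent\emph{Step 3: optimality conditions.}
Every sufficiently small perturbation of the vectors within the unit sphere of $V$ preserves the condition $0\in\conv\{u_i\}$. Call $(i,s)$ \emph{tight} if $i\in J_s$ and $\ip{u_i}{v_s}=c$. On the product of these spheres, the gradient of a tight inner product has component $v_s-cu_i$ at $u_i$, component $u_i-cv_s$ at $v_s$, and no others.

The convex hull of these gradients contains $0$. Otherwise a separating direction would increase all tight inner products, and hence $c$. So there are numbers $\omega_{is}\geq0$, of total sum $1$ and supported on tight pairs, such that
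\begin{equation}\label{stress}
\sum_s\omega_{is}v_s=c\Big(\sum_s\omega_{is}\Big)u_i,
\qquad
\sum_i\omega_{is}u_i=c\Big(\sum_i\omega_{is}\Big)v_s .
\end{equation}
Put $\bar u=\sum_{i,s}\omega_{is}u_i$ and $\bar v=\sum_{i,s}\omega_{is}v_s$. Summing (\ref{stress}) gives $\bar v=c\bar u$ and $\bar u=c\bar v$, so $\bar u=0$. By uniqueness of $w$, the row sums are $\sum_s\omega_{is}=w_i$. Write $\nu_s=\sum_i\omega_{is}$ for the column sums, and delete the columns with $\nu_s=0$.

No entry carries more than half of its column or its row:
\begin{equation}\label{half}
\omega_{is}/\nu_s\leq1/2,\qquad\omega_{is}/w_i\leq1/2 .
\end{equation}
To see this, suppose $\alpha=\omega_{is}/\nu_s>0$, so that $(i,s)$ is tight. By (\ref{stress}), the vector $cv_s-\alpha u_i=\sum_{j\neq i}(\omega_{js}/\nu_s)u_j$ has norm at most $1-\alpha$. Squaring gives $c^2-2\alpha c^2+\alpha^2\leq(1-\alpha)^2$, that is, $(1-c^2)(1-2\alpha)\geq0$. The second bound follows in the same way from the other equation in (\ref{stress}).

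\medskip\noindent\emph{Step 4: the multiplier matrix is square.}
Define
\[
A_{is}=\frac{\omega_{is}}{\sqrt{w_i\nu_s}},\qquad a=(\sqrt{w_i})_i,\qquad b=(\sqrt{\nu_s})_s,\qquad\gamma=1-c^2 .
\]
Then $a$ and $b$ are unit vectors, $Ab=a$ and $A^\top a=b$. For $z\in V$, let
\[
\xi_z=(\sqrt{w_i}\ip{u_i}{z})_i,\qquad\zeta_z=(\sqrt{\nu_s}\ip{v_s}{z})_s .
\]
Equations (\ref{stress}) say that $A\zeta_z=c\xi_z$ and $A^\top\xi_z=c\zeta_z$. Hence $AA^\top\xi_z=c^2\xi_z$. The map $z\mapsto\xi_z$ is injective and takes values in $a^\perp$. Since $\dim V=k-1$, its image is all of $a^\perp$. Therefore
\begin{equation}\label{rows}
AA^\top=c^2I+\gamma aa^\top .
\end{equation}
In particular, $A$ has rank $k$. By Step 1 it has at most $k$ columns, so it is square and invertible. Consequently,
\begin{equation}\label{cols}
A^\top A=A^{-1}(AA^\top)A=c^2I+\gamma bb^\top,
\qquad
AA^\top A=c^2A+\gamma ab^\top .
\end{equation}

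\medskip\noindent\emph{Step 5: walks of length three.}
Fix any row $i$, and choose a column $s$ that maximizes $\omega_{is}/\nu_s$. Then $\omega_{is}>0$. Put
\[
\alpha=\frac{\omega_{is}}{\nu_s},\qquad\lambda=\frac{\omega_{is}}{w_i},\qquad\tau=\frac{w_i\nu_s}{\omega_{is}} .
\]
With this notation, $A_{is}^2=\alpha\lambda$, $w_i=\alpha\tau$, $\nu_s=\lambda\tau$ and $a_ib_s=\tau A_{is}$. By (\ref{rows}) and the choice of $s$,
\begin{equation}\label{first}
c^2+\gamma\alpha\tau=(AA^\top)_{ii}=\sum_\ell\frac{\omega_{i\ell}}{\nu_\ell}\cdot\frac{\omega_{i\ell}}{w_i}\leq\alpha .
\end{equation}
The entries of $A$ are nonnegative. Inclusion--exclusion, followed by (\ref{rows}) and (\ref{cols}), gives
\begin{align*}
0\leq\sum_{j\neq i}\sum_{\ell\neq s}A_{i\ell}A_{j\ell}A_{js}
&=(AA^\top A)_{is}-A_{is}(AA^\top)_{ii}-A_{is}(A^\top A)_{ss}+A_{is}^3\\
&=A_{is}\big(\alpha\lambda-c^2+\gamma\tau(1-\alpha-\lambda)\big).
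\end{align*}
Thus $c^2\leq\alpha\lambda+\gamma\tau(1-\alpha-\lambda)$. By (\ref{half}), $1-\alpha-\lambda\geq0$. Multiplying by $\alpha$ and using (\ref{first}), we obtain
\[
\alpha c^2\leq\alpha^2\lambda+(\alpha-c^2)(1-\alpha-\lambda),
\]
which rearranges to
\[
c^2(1-\lambda)\leq\alpha(1-\alpha)(1-\lambda).
\]
Since $\lambda\leq1/2$, it follows that $c^2\leq\alpha(1-\alpha)\leq1/4$. This contradicts $c>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
We must show that the balls $B(y,\kappa r)$, over all majority balls $B(y,r)$, have a common point. It suffices to treat $r>0$, since a majority ball of radius $0$ is contained in concentric majority balls of every positive radius. By compactness, it suffices to treat finitely many balls $B(y_i,r_i)$.

Let $z$ minimize $\max_i\|z-y_i\|/r_i$, and suppose that the minimum is $D>\kappa$. Keep only the indices attaining the maximum, and put $u_i=(y_i-z)/(Dr_i)$. These are unit vectors. They have $0$ in their convex hull, since otherwise a small move of $z$ would decrease all the corresponding distances.

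Let $o\in B(y_i,r_i)$. Then $o\neq z$, because $D>1$. Expanding $\|o-y_i\|^2\leq r_i^2$ gives
\[
2Dr_i\ip{u_i}{o-z}\geq\|o-z\|^2+(D^2-1)r_i^2\geq2\sqrt{D^2-1}\,r_i\|o-z\| .
\]
Hence
\[
\Big\langle u_i,\frac{o-z}{\|o-z\|}\Big\rangle\geq\sqrt{1-D^{-2}}>\frac12 .
\]
Draw $o$ from $\mu$ and let $v=(o-z)/\|o-z\|$, with an arbitrary unit value when $o=z$. Then $\Prob\{\ip{u_i}{v}>1/2\}>1/2$ for every retained $i$, contradicting Lemma 1.

For sharpness, let $\mu$ be uniform on three unit vectors $a_1,a_2,a_3$ with sum zero, and put $y_i=-2a_i$. For $j\neq i$ we have $\|y_i-a_j\|=\sqrt3$, so $B(y_i,\sqrt3)$ has mass $2/3$. Every $z\in\R^t$ satisfies
\begin{equation}\label{triangle}
\max_i\|z-y_i\|^2\geq\frac13\sum_i\|z-y_i\|^2=\|z\|^2+4\geq4 .
\end{equation}
Thus a $D$-center requires $D\geq2/\sqrt3$.
\end{proof}

\section{Proof of the Bound for General Norms}\label{app:norms}

\begin{proof}[Proof of Proposition 1]
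As before, it suffices to consider finitely many balls $B_i=B(y_i,r_i)$ with $r_i>0$ and $\mu(B_i)\geq q$. Let $D$ be the minimum over $z$ of $\max_i\|z-y_i\|/r_i$. The balls intersect pairwise, so the center of the smallest one shows that $D\leq2$.

For the other bound, assume $D>0$ and translate a minimizer to $0$. The subgradient condition gives a probability vector $w$ on the indices attaining the maximum, and linear functionals $\phi_i$ of norm $1$, such that
\[
\phi_i(y_i)=Dr_i,\qquad\sum_iw_i\phi_i=0 .
\]
Let $\mu_j$ be the restriction of $\mu$ to $B_j$, scaled down to total mass $q$. Since $\mu_j\leq\mu$, we have $\mu_j(B_i)\geq2q-1$. On $B_i$ we have $\phi_i\geq(D-1)r_i$, and on $B_j$ we have $\phi_i\geq\phi_i(y_j)-r_j$. Apply the first bound to a part of $\mu_j$ of mass $2q-1$ supported in $B_i$, and the second to the rest:
\[
\int\phi_i\,d\mu_j\geq(2q-1)(D-1)r_i+(1-q)\big(\phi_i(y_j)-r_j\big).
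\]
Multiplying by $w_iw_j$ and summing gives
\[
0\geq\big((2q-1)(D-1)-(1-q)\big)\sum_iw_ir_i ,
\]
so $D\leq q/(2q-1)$.

For $q=1-1/k$ with $k\geq4$, take the hyperplane of vectors in $\R^k$ with coordinate sum zero, under the maximum norm. Let $o_j$ have $j$th coordinate $1-k$ and all other coordinates $1$, and let $\mu$ be uniform on these points. For $i\neq j$, $\|o_i+o_j\|_\infty=k-2$, so $B(-o_i,k-2)$ has mass at least $q$. Every $z$ in the hyperplane has a coordinate $z_i\leq0$, and then $\|z+o_i\|_\infty\geq k-1$. The ratio $(k-1)/(k-2)$ equals $q/(2q-1)$.

Finally, let $n\geq5$ be odd. Index coordinates by the $M\geq2n$ subsets $J\subset[n]$ of size $(n+1)/2$. Work in the affine hyperplane of vectors with coordinate mean $1/n$, again under the maximum norm; this is a translate of a normed space. Let $o_j(J)=1$ if $j\in J$, and $o_j(J)=-1$ otherwise. Let $y_J$ have coordinate $2$ at $J$, and coordinate $(M/n-2)/(M-1)\in[0,1/n]$ elsewhere. All these points lie in the hyperplane.

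For $\mu$ uniform on the $o_j$, each ball $B(y_J,1+1/n)$ has mass at least $(n+1)/(2n)$. Every $z$ in the hyperplane has a coordinate $z(J)\leq1/n$, and then $\|z-y_J\|_\infty\geq2-1/n$. So for $1/2<q\leq(n+1)/(2n)$ the factor is at least $(2n-1)/(n+1)$, which tends to $2$.
\end{proof}

\section{Proof of Optimality Among All Regressors}\label{app:lower}

\begin{proof}[Proof of Theorem 3]
(a) Place unit vectors $a_1,a_2,a_3$ with sum zero in the first two coordinates of both $\R^d$ and $\R^t$. Let $f_\theta(x)=a_i$, where $i$ maximizes $\ip{x}{a_i}$ and ties go to the smallest index. The region $\{f_\theta=a_i\}$ is contained in the half-space $\{\ip{x}{a_i}\geq0\}$ and misses an open part of it. Hence
\[
\Prob\{f_\theta(-Ra_i+e)=a_i\}<\Phi(-R/\sigma)=1-\pA .
\]
By continuity, there is $R'\in(0,R)$ such that $\Prob\{f_\theta(x_i+e)=a_i\}<1-\pA$ at all three inputs $x_i=-R'a_i$. So (\ref{premise}) holds at each $x_i$, with $y_i=-2a_i$ and $\epsilon_y=\sqrt3$. A perturbation of length $R'$ moves each $x_i$ to $0$. By (\ref{triangle}), some $i$ has $\|\tilde g(0)-y_i\|\geq2=\kappa\epsilon_y$.

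(b) Let $f_\theta(x)=a_1$ if $\ip{x}{a_1}\geq0$, and $f_\theta(x)=-a_1$ otherwise. Condition (\ref{premise}) holds at $(x,y)=\pm(Ra_1,a_1)$ with $\epsilon_y=1/(2D)$. Both inputs are at distance $R$ from $0$, and $\tilde g(0)$ is at distance at least $1>D\epsilon_y$ from one of $\pm a_1$.
\end{proof}

\section{Proof of the Approximation Algorithm}\label{app:alg}

We use a standard fact behind relaxation methods. If projection onto a closed convex set moves a point by $\Delta$, then its squared distance to every point of that set decreases by at least $\Delta^2$.

\begin{proof}[Proof of Proposition 3]
Let the samples be $o_1,\dots,o_n$, and put
\[
\beta=\sqrt3/2,\qquad\beta_1=\beta-\eta,\qquad\beta_2=\beta-2\eta .
\]
Let $\rho(y)$ be the $h$th smallest of the distances $\|o_j-y\|$, which is the radius of the smallest majority ball around $y$. By Theorem 1, there is a point $z^*$ with $\|z^*-y\|\leq\kappa\rho(y)$ for all $y$.

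\emph{Outer iteration.} Start at a sample $z$ minimizing $\rho$ among the samples, and call this minimum $\rho_0$. Then $\|z-z^*\|\leq\kappa\rho_0$. If $\rho_0=0$, return $z=z^*$. Otherwise, note that $\rho(y)\geq\rho_0/2$ for every $y$, because a majority ball can be recentered at one of its samples after doubling its radius.

Call $y$ a \emph{violation} for $z$ if $\rho(y)<\beta_1\|z-y\|$. Given a violation, project $z$ onto $B(y,\kappa\rho(y))$, which contains $z^*$. This moves $z$ by at least
\[
(1/\beta_1-1/\beta)\rho(y)\geq\eta\rho_0/2 .
\]
So there can be at most $16/(3\eta^2)$ such updates. It remains to give a search that finds a violation whenever $z$ is not a $1/\beta_2$-center. The algorithm returns $z$ when this search fails.

\emph{Search.} Translate $z$ to $0$, and suppose it is not a $1/\beta_2$-center. By (\ref{apollonius}), there are a point $z'$ and a set $J$ of $h$ indices such that
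\[
\|o_j-z'\|<\beta_2\|o_j\|\qquad\forall j\in J .
\]
Let $j_0\in J$ minimize $\|o_j\|$; this minimum is positive. Start at $\zeta=o_{j_0}$. While some $j\in J$ has $\|\zeta-o_j\|\geq\beta_1\|o_j\|$, project $\zeta$ onto $B(o_j,\beta_2\|o_j\|)$. This ball contains $z'$, and the projection moves $\zeta$ by at least $\eta\|o_{j_0}\|$. Initially $\|\zeta-z'\|<\|o_{j_0}\|$, so there are fewer than $\eta^{-2}$ projections. At the end, $\|\zeta-o_j\|<\beta_1\|o_j\|$ for all $j\in J$. By (\ref{apollonius}), $y=\zeta/(1-\beta_1^2)$ is a violation.

The final point $\zeta$ is determined by $j_0$ and the sequence of projection indices, without knowledge of $J$ or $z'$. We therefore enumerate all index sequences of length at most $\eta^{-2}+1$ and test the resulting points $y$. There are $n^{O(1/\eta^2)}$ sequences, which gives the stated operation count.
\end{proof}

\end{document}
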